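# On the Sample Complexity of Accelerated Composite Minimization with Noisy Gradients and an Arbitrary Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard bounds for accelerated proximal methods charge for the total variance of the gradient noise, although a regularizer can absorb most of that noise. We determine how much it absorbs. To a convex composite problem we attach a *noise profile* $\mathcal G(\tau)$, which measures the cost of one Gaussian perturbation of size $\tau$ at the solution. Suppose that $\mathcal G(\tau_j)\le 2^j\epsilon$ at each accuracy scale $2^j\epsilon$. We prove three results: 1) for every convex regularizer and subgaussian noise of level $\sigma$, an accelerated method reaches error $2\epsilon$ with the optimal noiseless number of iterations and $O(\sigma^2\sum_j\tau_j^{-2})$ additional gradient samples; 2) this sum is necessary for every profile, under a mild restriction on the parameters; 3) consequently, gradient methods match sample average approximation's bound up to a constant factor when the profile grows polynomially, but need $\Theta(\log(1/\epsilon))$ times more samples in general.

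**Keywords:** Convex Composite Minimization, Accelerated Proximal Methods, Noisy Gradients, Regularization, Oracle Complexity

## 1. Introduction

Accelerated proximal methods (APM) solve

$$\min_{\mathbf x\in\mathbb R^d}P(\mathbf x)\overset{\rm def}=f(\mathbf x)+h(\mathbf x),\tag{1}$$

where $f$ is convex and $L$-smooth, and the convex function $h$ collects the regularizer and the constraints. From an initial distance $R$, they reach error $\epsilon$ with $O(\sqrt{LR^2/\epsilon})$ exact gradients, which is optimal (Nesterov, 1983; Nemirovsky and Yudin, 1983). Gradient noise $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ adds $O(d\sigma^2R^2/\epsilon^2)$ oracle calls, or $O(d\sigma^2/(\mu\epsilon))$ under $\mu$-strong convexity (Lan, 2012; Ghadimi and Lan, 2013).

These noise terms are the same for every $h$, although resistance to noise is a main reason to regularize. Zhou and Pan (2022) observed experimentally that stronger regularization makes APM more robust. Their Proposition 3 explains this by the smaller radius of an equivalent constraint set. However, a radius does not detect sparsity or the kinks of $h$ at the solution, and the resulting bound still grows with $d$. This leaves open how many noisy gradients are needed once the regularizer is fully exploited.

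We answer this question in terms of the function

$$\mathcal G(\tau)=\mathbb E\,h^*\big(\tau\boldsymbol\xi-\nabla f(\mathbf x^\star)\big)-h^*\big(-\nabla f(\mathbf x^\star)\big),\qquad\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I),\tag{2}$$

where $\mathbf x^\star$ solves (1) and $h^*$ is the conjugate of $h$. If $f$ is linear and $\mathcal G(\tau)\le\delta$, then $O(\sigma^2/\tau^2)$ samples give error $\delta$. We show that a general smooth $f$ costs the *sum of these sample sizes over all accuracy scales*. For problems with $\mathcal G(\tau_j)\le2^j\epsilon$, the noise term of the minimax complexity is

$$\Theta\Bigg(\sum_{0\le j\le\log_2(LR^2/\epsilon)}\frac{\sigma^2}{\tau_j^2}\Bigg).\tag{3}$$

Our contributions are as follows.

- We give an APM that attains (3) for every closed convex $h$ (Theorem 2). It uses only the Euclidean proximal mapping, evaluates each sample at one point, and allows the noise to depend on the query. It needs no Hessian, active manifold or decomposable norm.
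- We prove that (3) cannot be improved for any sequence $(\tau_j)$ in a broad range (Theorem 3). The lower bound covers randomized algorithms and persists under strong convexity.
- When the profile is unknown, $N$ samples still give error $O(LR^2/N^2)+\mathcal G(O(\sigma\sqrt{\log N/N}))$. The logarithm is necessary in general and can be removed for polynomially growing profiles (Corollary 1 and Remark 2).

### 1.1 Related Work

Talwar et al. (2014) bound the error of noisy mirror descent by a Gaussian width. Their bound is global and also involves the range of a mirror map designed for the constraint set. Agarwal et al. (2012) and Juditsky et al. (2023) obtain high-dimensional rates for sparse and related structures by multistage non-Euclidean methods.

Among instance-dependent results, Duchi and Ruan (2021) prove asymptotic optimality for smooth constrained problems. Zhu et al. (2016) adapt to a local modulus of continuity in one dimension, up to logarithms. Jiang and Pananjady (2026) attain local rates for smooth strongly convex problems after a burn-in period. Yang and Yuan (2026) study local minimax risk for linear objectives through a remainder of the optimal value function, which is close to (2). To our knowledge, no earlier work gives the upper or the lower bound in (3).

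Our method builds on accelerated dual averaging (Xiao, 2010; Cohen et al., 2018). Perturbing the dual average comes from online learning (Kalai and Vempala, 2005; Rakhlin et al., 2012; Abernethy et al., 2014). Dubois-Taine et al. (2022) average perturbed linear minimizations inside an accelerated method. Sums over scales are familiar from restart schemes (Juditsky and Nesterov, 2014). Our hard instance is a noisy chain in the spirit of Arjevani et al. (2023). Foster et al. (2019) found a different logarithmic gap between sample and gradient access, for the task of making gradients small.

Section 2 fixes notation, Section 3 presents the method, and Section 4 analyzes it. Section 5 proves the lower bound, Section 6 treats heavier-tailed noise, and Section 7 concludes.

## 2. Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive universal constants. The function $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The function $h$ is proper, closed and $\mu$-strongly convex, where $0\le\mu\le L$. Known strong convexity of $f$ can be moved into $h$. We write

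$$\mathrm{Prox}_{ah}(\mathbf z)=\operatorname*{argmin}_{\mathbf v}\big\{ah(\mathbf v)+\tfrac12\|\mathbf v-\mathbf z\|^2\big\}.$$

We assume that $\|\mathbf x_0-\mathbf x^\star\|\le R$ and set

$$\kappa\overset{\rm def}=LR^2/\epsilon\ge8,\qquad J\overset{\rm def}=\lfloor\log_2\kappa\rfloor.$$

**Definition 1 (Convex Order)** *For integrable random vectors, $\mathbf U\preceq\mathbf W$ means that $\mathbb E\phi(\mathbf U)\le\mathbb E\phi(\mathbf W)$ for every convex $\phi:\mathbb R^d\to\mathbb R$.*

By monotone convergence, the inequality extends to proper closed convex $\phi$. The order is preserved by adding an independent vector to both sides. If $\mathbf W$ is centered and $0\le t\le1$, then $t\mathbf W\preceq\mathbf W$.

**Assumption 1** *A call at $\mathbf x$ returns $\nabla f(\mathbf x)+\boldsymbol\eta$. Conditionally on the past and on $\mathbf x$, the noise satisfies $\boldsymbol\eta\preceq\sigma\boldsymbol\xi$, where $\sigma>0$ is known.*

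Such noise is conditionally centered and square integrable. Replacing successive noise vectors by independent Gaussians, starting with the last, shows that the mean of $m$ of them is $\preceq\sigma\boldsymbol\xi/\sqrt m$. The assumption covers all subgaussian noise, by the following result.

**Lemma 1** (van Handel, 2025, Theorem 1.1) *If $\mathbb E\mathbf U=\mathbf 0$ and $\mathbb P(|\langle\mathbf v,\mathbf U\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $\mathbf v$ and all $t\ge0$, then $\mathbf U\preceq C\boldsymbol\xi$.*

## 3. Perturbed APM for Convex Composite Minimization

### 3.1 The Noise Profile

**Definition 2 (Noise Profile)** *Let*

$$H(\mathbf v)=h(\mathbf v)-h(\mathbf x^\star)+\langle\nabla f(\mathbf x^\star),\mathbf v-\mathbf x^\star\rangle,\qquad\Omega(\mathbf w)=\sup_{\mathbf v}\{\langle\mathbf w,\mathbf v-\mathbf x^\star\rangle-H(\mathbf v)\}.$$

*The noise profile of* (1) *is $\mathcal G(\tau)=\mathbb E\,\Omega(\tau\boldsymbol\xi)$.*

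Since $-\nabla f(\mathbf x^\star)\in\partial h(\mathbf x^\star)$, this agrees with (2), and $0\le H\le P-P(\mathbf x^\star)$. The profile is convex and nondecreasing on $[0,\infty)$, with $\mathcal G(0)=0$. It can be infinite when $\mu=0$. In that case, adding the constraint $\|\mathbf x-\mathbf x_0\|\le R$ to $h$ gives $\mathcal G(\tau)\le\tau R\sqrt d$.

The next proposition gives the statistical meaning of the profile.

**Proposition 1** *Let $\tau=\sigma/\sqrt N$ and suppose that $\mathcal G(\tau)<\infty$.*

*(i) A minimizer $\widehat{\mathbf x}$ of $P(\mathbf x)-\langle\tau\boldsymbol\xi,\mathbf x\rangle$ satisfies $\mathbb EP(\widehat{\mathbf x})-P(\mathbf x^\star)\le\mathcal G(2\tau)$.*

*(ii) Replace $f$ by $\langle\mathbf g,\cdot\rangle$ with $\mathbf g\sim\mathcal N(\nabla f(\mathbf x^\star),\tau^2\mathbf I)$. Every algorithm making $N$ calls with independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise has average error at least $(1-1/\sqrt2)\,\mathcal G(\tau)$.*

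**Proof** See Appendix A.1. ∎

Part (i) describes sample average approximation with $N$ samples of additive Gaussian noise. A gradient method cannot access this perturbed objective, because each of its calls carries new noise.

### 3.2 The Algorithm

We use the weights

$$a_1=\frac1{4L},\qquad a_k=\sqrt{\frac{A_{k-1}c_{k-1}}{8L}}\quad(k\ge2),\qquad A_k=\sum_{i\le k}a_i,\qquad c_k=1+\mu A_k.\tag{4}$$

Let $n$ be the first index with $A_n\ge R^2/\epsilon$.

**Lemma 2** *We have $a_k\le A_{k-1}$ for $k\ge2$, $A_n\le8\kappa A_1$, and $n\le7\sqrt\kappa+1$. If $\mu>0$, then also $n=O\big(\sqrt{L/\mu}\,\log(2+\mu R^2/\epsilon)\big)$.*

**Proof** See Appendix A.2. ∎

---

**Algorithm 1** Perturbed APM

**Input:** $\mathbf x_0$ and perturbation levels $\rho_1\ge\dots\ge\rho_n>0$.

Set $A_0=0$, $\boldsymbol\theta_0=\mathbf 0$ and $\mathbf y_0=\mathbf v_0=\mathbf x_0$. For $k=1,\dots,n$:

1. Set $\mathbf x_k=(A_{k-1}\mathbf y_{k-1}+a_k\mathbf v_{k-1})/A_k$.
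2. Let $\widetilde{\mathbf g}_k$ be the mean of $m_k=\lceil8\sigma^2a_k/(\rho_k^2A_k)\rceil$ oracle calls at $\mathbf x_k$.
3. Set $\boldsymbol\theta_k=\boldsymbol\theta_{k-1}-a_k\widetilde{\mathbf g}_k$ and $s_k=\rho_kA_k$.
4. Draw $M_k=\lceil A_k/a_k\rceil$ fresh independent copies $\boldsymbol\xi_{k,i}$ of $\boldsymbol\xi$, and set
$$\mathbf v_k=\frac1{M_k}\sum_{i=1}^{M_k}\mathrm{Prox}_{A_kh}(\mathbf x_0+\boldsymbol\theta_k+s_k\boldsymbol\xi_{k,i}).$$
5. Set $\mathbf y_k=(A_{k-1}\mathbf y_{k-1}+a_k\mathbf v_k)/A_k$.

**Output:** $\mathbf y_n$.

---

The factor $d$ in the usual analysis comes from the correlation between the latest noise and the proximal point computed from it. Step 4 hides that noise inside a larger artificial perturbation. The correlation can then be charged to the perturbation, whose cost is measured by $\mathcal G$. Each iteration uses $M_k=O(\sqrt{\min\{\kappa,L/\mu\}})$ proximal mappings, which can run in parallel.

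## 4. Convergence Analysis

### 4.1 A Perturbed Potential

Write $\mathbf g_k=\nabla f(\mathbf x_k)$ and $\mathbf e_k=a_k(\mathbf g_k-\widetilde{\mathbf g}_k)$, so that $\boldsymbol\theta_k=\boldsymbol\theta_{k-1}-a_k\mathbf g_k+\mathbf e_k$. Define

$$\Psi_k(\mathbf v;\mathbf w)=\langle\mathbf w,\mathbf v\rangle-A_kh(\mathbf v)-\tfrac12\|\mathbf v-\mathbf x_0\|^2,\qquad\varphi_k(\mathbf w)=\max_{\mathbf v}\Psi_k(\mathbf v;\mathbf w).$$

The function $\varphi_k$ is convex. The function $\Psi_k(\cdot;\mathbf w)$ is $c_k$-strongly concave, with maximizer $\mathrm{Prox}_{A_kh}(\mathbf x_0+\mathbf w)$.

For the analysis, take one copy of $\boldsymbol\xi$ independent of the entire run, and set

$$\mathbf X_k=\mathrm{Prox}_{A_kh}(\mathbf x_0+\boldsymbol\theta_k+s_k\boldsymbol\xi),\qquad\Phi_k=\mathbb E\varphi_k(\boldsymbol\theta_k+s_k\boldsymbol\xi),\qquad T_k=\mathbb E\langle\boldsymbol\xi,\mathbf X_k\rangle.$$

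Let $\overline{\mathbf v}_k$ be the mean of $\mathbf X_k$ over $\boldsymbol\xi$. All these vectors are square integrable, because $\nabla f$ and proximal mappings are Lipschitz. Since $\varphi_k$ grows at most quadratically, $\Phi_k$ and $\mathbb Eh(\mathbf X_k)$ are finite.

Given the history before Step 4, each summand of $\mathbf v_k$ has the law of $\mathbf X_k$. Hence $\mathbb E\langle\mathbf g_k,\mathbf v_k\rangle=\mathbb E\langle\mathbf g_k,\mathbf X_k\rangle$. Moreover, every proper closed convex $\phi$ satisfies

$$A_n\mathbb E\phi(\mathbf y_n)\le\sum_{k=1}^na_k\mathbb E\phi(\mathbf X_k),\tag{5}$$

with equality when $\phi$ is affine.

We first bound the sampling error of Step 4.

**Lemma 3** *We have $T_k\ge0$ and $c_k\mathbb E\|\mathbf v_k-\overline{\mathbf v}_k\|^2\le\rho_ka_kT_k$.*

**Proof** Define $\mathbf X_k'$ using another independent copy $\boldsymbol\xi'$. Strong concavity gives

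$$c_k\|\mathbf X_k-\mathbf X_k'\|^2\le s_k\langle\boldsymbol\xi-\boldsymbol\xi',\mathbf X_k-\mathbf X_k'\rangle.$$

Taking expectations yields $c_k\mathbb E\|\mathbf X_k-\overline{\mathbf v}_k\|^2\le s_kT_k$. Averaging divides the variance by $M_k$, and $s_k/M_k\le\rho_ka_k$. ∎

The next lemma is the only place in Sections 4.1 and 4.2 where Gaussianity is used. For $k\ge2$, let $\widetilde s_k=s_{k-1}-\rho_ka_k$, which is nonnegative by Lemma 2.

**Lemma 4** *For $k\ge2$, conditionally on the history before batch $k$, we have $2\mathbf e_k+\widetilde s_k\boldsymbol\xi\preceq s_{k-1}\boldsymbol\xi$. Also, $\mathbf e_1/a_1+2\rho_1\boldsymbol\xi\preceq3\rho_1\boldsymbol\xi$.*

**Proof** Since $\mathbf e_k\preceq a_k\sigma\boldsymbol\xi/\sqrt{m_k}$, it suffices to compare Gaussian variances. For the first claim,

$$s_{k-1}^2-\widetilde s_k^{\,2}\ge\rho_ka_ks_{k-1}\ge\tfrac12\rho_k^2a_kA_k\ge4a_k^2\sigma^2/m_k.$$

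The second claim follows from $\sigma^2/m_1\le\rho_1^2/8$. ∎

We now obtain a one-step inequality in which the oracle noise no longer appears.

**Lemma 5** *For $k\ge2$,*

$$a_k\mathbb E[\langle\mathbf g_k,\mathbf X_k\rangle+h(\mathbf X_k)]+\frac{c_{k-1}}4\mathbb E\|\overline{\mathbf v}_k-\overline{\mathbf v}_{k-1}\|^2\le\Phi_{k-1}-\Phi_k+\tfrac32\rho_ka_kT_k.$$

**Proof** Set $\mathbf w=\boldsymbol\theta_{k-1}+s_{k-1}\boldsymbol\xi$ and $\mathbf w'=\boldsymbol\theta_{k-1}+2\mathbf e_k+\widetilde s_k\boldsymbol\xi$. Then

$$\Psi_{k-1}(\mathbf X_k;\mathbf w)\le\varphi_{k-1}(\mathbf w)-\tfrac{c_{k-1}}2\|\mathbf X_k-\mathbf X_{k-1}\|^2,\qquad\Psi_{k-1}(\mathbf X_k;\mathbf w')\le\varphi_{k-1}(\mathbf w').$$

The average of the two left-hand sides equals

$$\varphi_k(\boldsymbol\theta_k+s_k\boldsymbol\xi)+a_k[\langle\mathbf g_k,\mathbf X_k\rangle+h(\mathbf X_k)]-\Big(s_k-\frac{s_{k-1}+\widetilde s_k}2\Big)\langle\boldsymbol\xi,\mathbf X_k\rangle.$$

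Since $\rho_k\le\rho_{k-1}$, the coefficient in parentheses is at most $\frac32\rho_ka_k$. By Lemma 4 and convexity, $\mathbb E\varphi_{k-1}(\mathbf w')\le\mathbb E\varphi_{k-1}(\mathbf w)=\Phi_{k-1}$. Now take expectations, use $T_k\ge0$, and apply Jensen's inequality to $\|\mathbf X_k-\mathbf X_{k-1}\|^2$. ∎

### 4.2 Generic Convergence Result

**Theorem 1** *Under Assumption 1, there are centered random vectors $\boldsymbol\zeta_k\preceq3\rho_k\boldsymbol\xi$ such that, for every $\mathbf u\in\operatorname{dom}h$,*

$$\mathbb E\Big[A_nf(\mathbf y_n)+\sum_{k=1}^na_kh(\mathbf X_k)\Big]-A_nP(\mathbf u)\le\tfrac12\|\mathbf u-\mathbf x_0\|^2+\sum_{k=1}^na_k\mathbb E\langle\boldsymbol\zeta_k,\mathbf X_k-\mathbf u\rangle.\tag{6}$$

*Consequently,*

$$\mathbb EP(\mathbf y_n)-P(\mathbf x^\star)\le\frac1{A_n}\Big(R^2+\sum_{k=1}^na_k\,\mathcal G(6\rho_k)\Big).\tag{7}$$

**Proof** We have $\mathbf y_k-\mathbf x_k=a_k(\mathbf v_k-\mathbf v_{k-1})/A_k$. Smoothness and convexity of $f$ therefore give

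$$A_kf(\mathbf y_k)\le A_{k-1}f(\mathbf y_{k-1})+a_kf(\mathbf u)+a_k\langle\mathbf g_k,\mathbf v_k-\mathbf u\rangle+\frac{La_k^2}{2A_k}\|\mathbf v_k-\mathbf v_{k-1}\|^2.\tag{8}$$

*Iterations $k\ge2$.* By (4), the last term of (8) is at most

$$\tfrac3{16}c_{k-1}\big(\|\mathbf v_k-\overline{\mathbf v}_k\|^2+\|\overline{\mathbf v}_k-\overline{\mathbf v}_{k-1}\|^2+\|\overline{\mathbf v}_{k-1}-\mathbf v_{k-1}\|^2\big).$$

Lemma 5 absorbs the middle term. By Lemma 3, the other two contribute at most $\frac38\sum_k\rho_ka_kT_k$ in total expectation.

*The first iteration.* The last term of (8) is $\frac18\|\mathbf v_1-\mathbf x_0\|^2$, whose mean is at most $\frac12\mathbb E\|\mathbf X_1-\mathbf x_0\|^2$. The definition of $\Phi_1$ gives

$$a_1\mathbb E[\langle\mathbf g_1,\mathbf X_1\rangle+h(\mathbf X_1)]+\tfrac12\mathbb E\|\mathbf X_1-\mathbf x_0\|^2=-\Phi_1+\mathbb E\langle\mathbf e_1,\mathbf X_1\rangle+\rho_1a_1T_1.$$

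*Summation.* Combining these bounds with Lemma 5,

$$\mathbb E\Big[A_nf(\mathbf y_n)+\sum_ka_kh(\mathbf X_k)\Big]\le A_nf(\mathbf u)-\sum_ka_k\mathbb E\langle\mathbf g_k,\mathbf u\rangle-\Phi_n+\mathbb E\langle\mathbf e_1,\mathbf X_1\rangle+2\sum_k\rho_ka_kT_k.$$

The noise is centered, so evaluating $\Psi_n$ at $\mathbf u$ shows that

$$\Phi_n\ge-\sum_ka_k\mathbb E\langle\mathbf g_k,\mathbf u\rangle-A_nh(\mathbf u)-\tfrac12\|\mathbf u-\mathbf x_0\|^2.$$

This proves (6) with $\boldsymbol\zeta_1=\mathbf e_1/a_1+2\rho_1\boldsymbol\xi$ and $\boldsymbol\zeta_k=2\rho_k\boldsymbol\xi$ for $k\ge2$. Lemma 4 gives the required domination of $\boldsymbol\zeta_1$.

*Proof of* (7). Take $\mathbf u=\mathbf x^\star$, and let $D_f(\mathbf y)=f(\mathbf y)-f(\mathbf x^\star)-\langle\nabla f(\mathbf x^\star),\mathbf y-\mathbf x^\star\rangle\ge0$. By the affine case of (5), the left-hand side of (6) equals

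$$A_n\mathbb ED_f(\mathbf y_n)+\sum_ka_k\mathbb EH(\mathbf X_k).$$

The definition of $\Omega$ gives

$$\langle\boldsymbol\zeta_k,\mathbf X_k-\mathbf x^\star\rangle\le\tfrac12H(\mathbf X_k)+\tfrac12\Omega(2\boldsymbol\zeta_k),$$

and convex order gives $\mathbb E\Omega(2\boldsymbol\zeta_k)\le\mathcal G(6\rho_k)$. Applying (5) to $H$, we obtain

$$A_n\mathbb E\big[D_f(\mathbf y_n)+\tfrac12H(\mathbf y_n)\big]\le\tfrac12R^2+\tfrac12\sum_ka_k\mathcal G(6\rho_k).$$

Since $P-P(\mathbf x^\star)=D_f+H$, inequality (7) follows. ∎

### 4.3 Specific Convergence Results

Early iterations have small weight in (7), so they can use higher perturbation levels and fewer samples. We call a sequence $0<\tau_0\le\dots\le\tau_J$ a *schedule*.

**Theorem 2** *Given a schedule, run Algorithm 1 with $\rho_k=\tau_{j(k)}/12$, where $j(k)=\lfloor\log_4(A_n/A_k)\rfloor$. Under Assumption 1,*

$$\mathbb EP(\mathbf y_n)-P(\mathbf x^\star)\le\epsilon+\max_{0\le j\le J}2^{-j}\mathcal G(\tau_j).$$

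*The number of oracle calls is at most $n+4608\,\sigma^2\sum_{j=0}^J\tau_j^{-2}$.*

**Proof** By Lemma 2 and $\kappa\ge8$, we have $j(k)\le J$. The indices with $j(k)=j$ satisfy $4^{-j-1}A_n<A_k\le4^{-j}A_n$. Hence

$$\sum_{k:\,j(k)=j}\frac{a_k}{A_n}\le4^{-j},\qquad\sum_{k:\,j(k)=j}\frac{a_k}{A_k}\le4.\tag{9}$$

Convexity gives $\mathcal G(\tau_j/2)\le\mathcal G(\tau_j)/2$. The right-hand side of (7) is therefore at most $\epsilon+\sum_j2^{-j-1}\cdot2^{-j}\mathcal G(\tau_j)$, which proves the error bound. Summing $m_k\le1+1152\,\sigma^2a_k/(\tau_{j(k)}^2A_k)$ with (9) proves the bound on the number of calls. ∎

Two schedules require no knowledge of the profile.

**Corollary 1** *Given a budget of $N\ge2n$ calls, Algorithm 1 can guarantee either of the error bounds*

$$\epsilon+\mathcal G\Big(C\sigma\sqrt{\tfrac{\log\kappa}N}\Big),\qquad\qquad\epsilon+\sup_{j\ge0}2^{-j}\mathcal G\Big(\frac{C(1+j)\sigma}{\sqrt N}\Big).\tag{10}$$

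*If $\mathcal G(t\sigma/\sqrt N)\le t^p\,\mathcal G(\sigma/\sqrt N)$ for all $t\ge1$, the second bound is $\epsilon+O_p\big(\mathcal G(\sigma/\sqrt N)\big)$.*

**Proof** Take $\tau_j=C\sigma\sqrt{\log\kappa/N}$ or $\tau_j=C(1+j)\sigma/\sqrt N$. For large $C$, both satisfy $4608\,\sigma^2\sum_j\tau_j^{-2}\le N/2$. The last claim follows because $2^{-j}(1+j)^p$ is bounded. ∎

For $N\ge64$, Lemma 2 permits $\epsilon=256LR^2/N^2$. Under polynomial growth, the noise term then has the same order as the local lower bound in Proposition 1(ii).

Under strong convexity, only the part of the noise outside $\partial P(\mathbf x^\star)$ is charged.

**Corollary 2** *If $\mu>0$, then*

$$\mathcal G(\tau)\le\frac1{2\mu}\mathbb E\operatorname{dist}^2\big(\tau\boldsymbol\xi,\partial P(\mathbf x^\star)\big).$$

*In particular, let $h=\lambda\|\cdot\|_1+\frac\mu2\|\cdot\|^2$. For $\gamma>0$, let $d_\gamma$ be the number of indices with $|\nabla_if(\mathbf x^\star)|>\lambda-\gamma$. If $N\ge2n+C\sigma^2\gamma^{-2}\log^3(2d)$, the second bound in* (10) *is at most $\epsilon+C(d_\gamma+1)\sigma^2/(\mu N)$.*

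**Proof** See Appendix A.3. ∎

The free comparison point in (6) also gives a one-pass estimator for any regularizer.

**Corollary 3** *Let $F$ be $L$-smooth and $\mu$-strongly convex with $\mu>0$. Suppose its minimizer $\mathbf u$ satisfies $\|\mathbf u-\mathbf x_0\|\le R$ and its oracle satisfies Assumption 1. Let $r$ be a finite convex function, $t>0$ and $N\ge2n$. Run Algorithm 1 with*

$$\rho_k\equiv\rho=8\sigma\sqrt{(J+1)/N},\qquad f=F-\tfrac\mu2\|\cdot\|^2,\qquad h=3\rho t\,r+\tfrac\mu2\|\cdot\|^2.$$

*It makes at most $N$ calls, and*

$$\mathbb E\|\mathbf y_n-\mathbf u\|^2\le\frac{2\epsilon}\mu+\frac{C\sigma^2\log\kappa}{\mu^2N}\,\mathbb E\operatorname{dist}^2\big(\boldsymbol\xi,t\,\partial r(\mathbf u)\big).$$

**Proof** See Appendix A.4. ∎

The last expectation is the quantity that governs batch recovery and denoising (Chandrasekaran et al., 2012; Oymak and Hassibi, 2016). The corollary applies, for example, to OSCAR, total variation and overlapping group penalties.

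#### 4.3.1 Comparisons with Existing Works

Table 1 lists the resulting noise terms. The first two rows recover, for subgaussian noise, the rates of Lan (2012), Ghadimi and Lan (2013), and Zhou and Pan (2022, Corollaries 3 and 5). They correspond to the largest profiles allowed by a radius bound or by strong convexity. In the third row, $w=\mathbb E\sup_{\mathbf v\in\operatorname{dom}h}\langle\boldsymbol\xi,\mathbf v\rangle$, and $\mathcal G(\tau)\le\tau w$ holds because $H\ge0$. The last two rows use the local structure of $h$.

**Table 1:** Calls sufficient for error $O(\epsilon)$, in addition to $O(n)$, up to constant factors.

| Information on the problem | Noise term |
|---|---|
| $\mathcal G(\tau)\le\tau R\sqrt d$ for all $\tau$ | $d\sigma^2R^2/\epsilon^2$ |
| $\mathcal G(\tau)\le d\tau^2/(2\mu)$ for all $\tau$ | $d\sigma^2/(\mu\epsilon)$ |
| $\mathcal G(\tau)\le\tau w$ for all $\tau$ | $\sigma^2w^2/\epsilon^2$ |
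| Elastic net (Corollary 2) | $(d_\gamma+1)\sigma^2/(\mu\epsilon)+\sigma^2\gamma^{-2}\log^3(2d)$ |
| $\mathcal G(\tau)\le\epsilon$ for one given $\tau$ | $\sigma^2\tau^{-2}\log\kappa$ |

## 5. A Matching Lower Bound

We now show that no accuracy scale can be skipped. In this section the noise is independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $\mathbf x_0=\mathbf 0$. The algorithm may be randomized, knows $h$ completely, and may query gradients anywhere in $\mathbb R^d$.

We consider schedules with $\tau_{j+1}\le2\tau_j$. This holds automatically if $\tau_j=\Gamma^{-1}(2^j\epsilon)$ for a convex increasing envelope $\Gamma$ with $\Gamma(0)=0$.

**Theorem 3** *There are universal constants $c,C_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0\le\mu\le L/80$. Let $(\tau_j)$ be a schedule with $\tau_{j+1}\le2\tau_j$ and $C_0J^2\tau_0^2\le L\epsilon$. Then there are a dimension $d$, a $\mu$-strongly convex $h$, and a finite family of convex $L$-smooth functions $f$, all satisfying*

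$$\|\mathbf x^\star\|\le R,\qquad\mathcal G(\tau_j)\le2^j\epsilon\quad(0\le j\le J),$$

*such that every algorithm making at most $c\sigma^2\sum_{j=0}^J\tau_j^{-2}$ calls has expected error at least $3\epsilon$ on some member of the family.*

Theorem 2 attains error $2\epsilon$ on the same class, so the two theorems establish (3). The restriction on $\tau_0$ is mild. For an envelope $\Gamma(\tau)=d_{\rm eff}\tau^2/\mu$, it reads $d_{\rm eff}L/\mu\ge C_0J^2$.

### 5.1 The Hard Instances

Fix $K\ge2$ and positive numbers $r_j,\beta_j,\ell_j$ for $1\le j\le K$. Set $W_j=\beta_jr_j$ and $\omega_j=\beta_j/(16\ell_j)$. Assume that

$$r_{j+1}\le\frac{r_j}4,\quad\beta_{j+1}\le\beta_j,\quad W_{j+1}=\frac{W_j}{16}\quad(j<K),\qquad4\mu r_j\le\beta_j\le\frac{Lr_j}{20}\quad(j\le K).\tag{11}$$

A vector $\mathbf x$ consists of $K$ blocks $\mathbf x^{(j)}$ of dimensions $d_j=\lfloor e^{\ell_j^2}\rfloor$. Define

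$$\mathcal X=\{\mathbf x:\|\mathbf x^{(j)}\|_1\le r_j\ \ \forall j\},\qquad\mathcal B=\{\mathbf x:\|\mathbf x^{(j)}\|\le2r_j\ \ \forall j\}.$$

Let $h=\frac\mu2\|\cdot\|^2$ on $\mathcal X$ and $h=+\infty$ elsewhere. Let $\Pi$ be the projection onto $\mathcal B$.

Each block has a hidden index $\pi_j\in\{1,\dots,d_j\}$. Put $z_0\equiv1$ and $z_j(\mathbf x)=x^{(j)}_{\pi_j}/r_j$. Define

$$F_j=W_j\,(8z_{j-1}-6-z_j)_+,\qquad f(\mathbf x)=\min_{\mathbf p\in\mathcal B}\Big\{\sum_{j=1}^KF_j(\mathbf p)+\frac L2\|\mathbf p-\mathbf x\|^2\Big\},\tag{12}$$

and set $W_{K+1}=0$ and $F_{K+1}=0$. As a Moreau envelope, $f$ is convex and $L$-smooth. Its gradient is $L(\mathbf x-\mathbf p)$, where $\mathbf p$ is the minimizer in (12).

This minimizer satisfies $\mathbf p=\Pi(\mathbf x-\mathbf g/L)$ for some $\mathbf g\in\partial(\sum_jF_j)(\mathbf p)$. We have $\|\mathbf g^{(j)}\|\le(W_j+8W_{j+1})/r_j\le\frac32\beta_j$. Since $\Pi$ acts blockwise,

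$$\|\mathbf p^{(j)}-(\Pi\mathbf x)^{(j)}\|\le0.075\,r_j.\tag{13}$$

The same bound holds if some terms $F_j$ are deleted from (12).

**Lemma 6** *The point $\mathbf x^\star\in\mathcal X$ with $z_1=\dots=z_K=1$ minimizes $P$. For all $\mathbf v\in\mathcal X$ and $\tau\ge0$,*

$$P(\mathbf v)-P(\mathbf x^\star)\ge\sum_j\frac{W_j}4\big(1-z_j(\mathbf v)\big),\qquad\mathcal G(\tau)\le\sum_j\Big[\frac{W_j}4\Big(\frac\tau{\omega_j}-1\Big)_++2r_j\tau e^{-\ell_j^2}\Big].$$

**Proof** At $\mathbf x=\mathbf x^\star$, inequality (13) places $\mathbf p$ in the interior of $\mathcal B$ and makes every positive part in (12) active. Hence the only nonzero entry of $\nabla f(\mathbf x^\star)$ in block $j$ is at index $\pi_j$, and it equals $-(W_j-8W_{j+1})/r_j\le-\beta_j/2$. Since $\mu r_j\le\beta_j/4$,

$$P(\mathbf v)-P(\mathbf x^\star)\ge H(\mathbf v)\ge\langle\nabla f(\mathbf x^\star)+\mu\mathbf x^\star,\mathbf v-\mathbf x^\star\rangle\ge\sum_j\frac{W_j}4\big(1-z_j(\mathbf v)\big).$$

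This proves optimality and the first bound.

Next let $\delta_j=\|(\mathbf v-\mathbf x^\star)^{(j)}\|_1$. On $\mathcal X$ we have $\delta_j\le2r_j(1-z_j(\mathbf v))$ and $\delta_j\le2r_j$. Thus $H(\mathbf v)\ge\sum_j\beta_j\delta_j/8$. Using $\beta_j/8=2\ell_j\omega_j$, we obtain

$$\Omega(\tau\boldsymbol\xi)\le\sum_j2r_j\big(\tau\|\boldsymbol\xi^{(j)}\|_\infty-2\ell_j\omega_j\big)_+\le\sum_j2r_j\big[2\ell_j(\tau-\omega_j)_++\tau(\|\boldsymbol\xi^{(j)}\|_\infty-2\ell_j)_+\big].$$

Finally, $4r_j\ell_j=W_j/(4\omega_j)$, and summing the Gaussian tails over coordinates gives

$$\mathbb E(\|\boldsymbol\xi^{(j)}\|_\infty-2\ell_j)_+\le2d_je^{-2\ell_j^2}/\sqrt{2\pi}\le e^{-\ell_j^2}.\qquad∎$$

### 5.2 The Hidden Indices Must Be Found in Order

Define

$$N_j=\frac{\sigma^2\ell_j^2}{40\beta_j^2}=\frac{\sigma^2}{10240\,\omega_j^2},\qquad U=1+\sum_{j=1}^K\frac{\beta_1^2\ell_j^2}{\beta_j^2}.$$

**Lemma 7** *Suppose that $e^{\ell_j^2/2}\ge1400K^2U$ for all $j$. Every algorithm making $N\le\sum_{j=2}^KN_j$ calls has expected error at least $3W_K/32$ for some choice of the hidden indices.*

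**Proof** Draw the hidden indices independently and uniformly. Say that a query $\mathbf x$ *hits* block $j$ if $z_j(\Pi\mathbf x)>1/4$. Set $b=\lceil\sigma^2/(40\beta_1^2)\rceil$, and append $b$ queries at the algorithm's output. Then $(N+b)/b\le U$.

Let $t_j$ be the index of the $b$-th query that hits block $j$, with $t_j=\infty$ if there is none. For $j\ge2$, define

$$\nu_j=\min\{t_j,\ t_{j-1}+\lfloor N_j\rfloor,\ N+b\},\qquad\mathcal E_j=\{t_j\le\nu_j\}.$$

We claim that $\mathbb P(\mathcal E_j)\le1/(2K)$.

*A comparison function.* Obtain $\widehat f$ from (12) by deleting $F_j$ and $F_{j+1}$, and let $\widehat{\mathbf p}$ be the corresponding minimizer. The function $\widehat f$ does not depend on $\pi_j$.

By (11), $F_j+F_{j+1}$ is $\sqrt{20}\,\beta_j$-Lipschitz. Adding the strong convexity inequalities at the two minimizers gives $L\|\mathbf p-\widehat{\mathbf p}\|^2\le\sqrt{20}\,\beta_j\|\mathbf p-\widehat{\mathbf p}\|$. Therefore

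$$\|\nabla f(\mathbf x)-\nabla\widehat f(\mathbf x)\|^2\le20\beta_j^2.$$

Suppose that $\mathbf x$ hits neither block $j-1$ nor block $j$. By (13), both $z_{j-1}(\widehat{\mathbf p})$ and $z_j(\widehat{\mathbf p})$ are below $1/2$. Every $z_i$ is at least $-2$ on $\mathcal B$, so the two deleted terms vanish at $\widehat{\mathbf p}$. These terms are nonnegative, which implies $\mathbf p=\widehat{\mathbf p}$. The two gradients then coincide.

*Change of measure.* Fix all hidden indices. Let $\mathbb P_\pi$ and $\mathbb Q$ be the laws of the run under $f$ and $\widehat f$. Let $\boldsymbol\Delta_t$ be the difference of their gradients at query $t$. Before time $\nu_j$, at most $2(b-1)+N_j$ queries hit block $j-1$ or block $j$. On every path,

$$V\overset{\rm def}=\sigma^{-2}\sum_{t<\nu_j}\|\boldsymbol\Delta_t\|^2\le1+\ell_j^2/2.$$

The event $\{t<\nu_j\}$ is known before response $t$. The event $\mathcal E_j$ is determined by the algorithm's randomness and the responses before $\nu_j$. The likelihood ratio of these responses is

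$$\Lambda=\exp\Big(\sigma^{-2}\sum_{t<\nu_j}\langle\boldsymbol\Delta_t,\boldsymbol\eta_t\rangle-V/2\Big),$$

where $\boldsymbol\eta_t$ is the noise under $\mathbb Q$. The variable $\Lambda^2e^{-V}$ is a stopped exponential martingale with mean one. By the Cauchy–Schwarz inequality,

$$\mathbb P_\pi(\mathcal E_j)^2\le e^{1+\ell_j^2/2}\,\mathbb Q(t_j<\infty).$$

Each query hits block $j$ for at most $64$ values of $\pi_j$. Hence any sequence of queries has $t_j<\infty$ for at most $64U$ values. Since $\mathbb Q$ does not depend on $\pi_j$, averaging over the hidden indices and applying Jensen's inequality gives

$$\mathbb P(\mathcal E_j)^2\le e^{1+\ell_j^2/2}\cdot\frac{64U}{d_j}\le350\,Ue^{-\ell_j^2/2}\le\frac1{4K^2}.$$

This proves the claim.

*Conclusion.* Suppose that $t_K<\infty$ and no $\mathcal E_j$ occurs. Backward induction gives $t_j>t_{j-1}+N_j$ for all $j\ge2$. Since $t_1\ge b$, this implies $N+b\ge t_K>b+\sum_{j\ge2}N_j$, a contradiction. Hence $\mathbb P(t_K<\infty)\le1/2$.

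When $t_K=\infty$, the output does not hit block $K$. It then lies outside $\mathcal X$, or has error at least $3W_K/16$ by Lemma 6. The average error is therefore at least $3W_K/32$. ∎

### 5.3 Proof of Theorem 3

Let $I\le J$ be the largest index with $\tau_I^2\le J\tau_0^2$. The later indices contribute at most $\tau_0^{-2}$ to $\sum_i\tau_i^{-2}$, so

$$\sum_{i=0}^J\tau_i^{-2}\le2\sum_{i=0}^I\tau_i^{-2}.\tag{14}$$

Choose

$$K=2+\lfloor I/10\rfloor,\qquad r_j=4^{K-j}\sqrt{\frac{640\epsilon}L},\qquad\beta_j=\frac{Lr_j}{20},\qquad\ell_j=\frac{\beta_j}{16\,\tau_{5(K-j+1)}}.$$

For large $\kappa_0$ we have $5K\le J$, so all indices are valid. Conditions (11) hold, with $W_j=32\epsilon\cdot16^{K-j}$ and $\omega_j=\tau_{5(K-j+1)}$. Since $16^K\le256\kappa^{2/5}$, we also have $\|\mathbf x^\star\|^2\le16^K\cdot640R^2/\kappa\le R^2$.

*The hypothesis of Lemma 7.* Set $D=L\epsilon/\tau_0^2\ge C_0J^2$. Because $5K\le I+10$, we have $\omega_j\le2^{10}\tau_I\le2^{10}\sqrt J\,\tau_0$. Also, $\sqrt{L\epsilon}\le\beta_j\le LR$. It follows that

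$$\ell_j^2\ge2^{-28}D/J\ge2^{-28}\max\{C_0J,\sqrt{C_0D}\},\qquad U\le J\kappa D.$$

Thus $\ln(1400K^2U)=O(J+\ln D)$. For large $C_0$, the hypothesis of Lemma 7 holds, and so does $e^{-\ell_j^2}\le1/(8\sqrt\kappa)$.

*The profile.* For $0\le i\le J$, the conditions on the schedule give $(\tau_i/\omega_j-1)_+\le2^{i-5(K-j+1)}$ and $\tau_i\le2^i\tau_0$. Moreover, $\sum_jr_j\le2R$ and $R\tau_0\le\epsilon\sqrt\kappa$. Lemma 6 yields

$$2^{-i}\mathcal G(\tau_i)\le\frac\epsilon4\sum_{j=1}^K2^{-(K-j)}+\frac{4R\tau_0}{8\sqrt\kappa}\le\epsilon.$$

*The number of calls.* The schedule is nondecreasing and at most doubles at each step. Therefore

$$\sum_{j=2}^K\omega_j^{-2}=\sum_{m=0}^{\lfloor I/10\rfloor}\tau_{5m+5}^{-2}\ge2^{-10}\sum_{m=0}^{\lfloor I/10\rfloor}\tau_{10m}^{-2}\ge\frac{2^{-10}}{10}\sum_{i=0}^I\tau_i^{-2}.$$

By (14), $\sum_{j\ge2}N_j\ge c\sigma^2\sum_{i\le J}\tau_i^{-2}$. Lemma 7 now gives expected error at least $3W_K/32=3\epsilon$. ∎

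**Remark 1** For a constant schedule $\tau_j=\tau$, Proposition 1(i) shows that sample average approximation reaches error $\epsilon$ on these instances with $\lceil4\sigma^2/\tau^2\rceil$ samples. Gradient methods need $\Omega(\sigma^2\tau^{-2}\log\kappa)$ calls, even when $L/\mu=80$.

**Remark 2** The dimension used above is very large, but the logarithm is already necessary in dimension $O(\kappa\log\kappa)$. Take $\mu=0$, $\tau^2=L\epsilon$, and

$$K=\lfloor J/40\rfloor,\qquad r_j=16^{-j}R,\qquad\ell_j^2=\ln\kappa,\qquad\beta_j=16\tau\ell_j.$$

Then $r_K\ge\kappa^{-1/10}R$, $\beta_j=16LR\sqrt{(\ln\kappa)/\kappa}$ and $U=1+K\ln\kappa$. Thus (11) and the hypothesis of Lemma 7 hold for large $\kappa$. Since $\omega_j=\tau$, Lemma 6 gives $\mathcal G(\tau)\le R\tau/\kappa\le\epsilon$. Nevertheless, Lemma 7 forces error at least $3W_K/32\ge\kappa^{2/5}\epsilon$ after $c\sigma^2\tau^{-2}\log\kappa$ calls. Hence the logarithm in the first bound of (10) cannot be removed, even if that bound is multiplied by $\kappa^{1/3}$.

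## 6. Extension to General Noise Models

The upper bound extends to noise with only two finite moments, provided that the algorithm can sample from a dominating law. Let $\mathbf Z$ be centered and square integrable. Let $\overline{\mathbf Z}_q$ be the mean of $q$ independent copies of $\mathbf Z$.

**Theorem 4** *Suppose that $-\boldsymbol\eta\preceq\mathbf Z$ conditionally at every call. Run Algorithm 1 with $\overline{\mathbf Z}_q$ in place of $\boldsymbol\xi$, with $\rho_k=2$, and with $m_k=\lceil2qa_k/A_k\rceil$. It makes at most $n+8q(J+1)$ calls, and*

$$\mathbb EP(\mathbf y_n)-P(\mathbf x^\star)\le\epsilon+\mathbb E\,\Omega(12\overline{\mathbf Z}_q).$$

**Proof** The number of calls follows from (9). For the error bound, it suffices to establish the two conclusions of Lemma 4 and repeat the proof of Theorem 1.

A probability vector whose entries are at most $1/q$ is a convex combination of uniform vectors on sets of size $q$. By Jensen's inequality, an average of independent copies of $\mathbf Z$ with such weights is $\preceq\overline{\mathbf Z}_q$.

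For $k\ge2$, the vector $(2\mathbf e_k+\widetilde s_k\overline{\mathbf Z}_q)/s_{k-1}$ is conditionally dominated by an average of this kind. It has $m_k$ weights equal to $a_k/(A_{k-1}m_k)$ and $q$ weights equal to $(1-a_k/A_{k-1})/q$. These are all at most $1/q$, because $A_k\le2A_{k-1}$.

For $k=1$, we have $m_1=2q$, and the same argument gives $\mathbf e_1/a_1+4\overline{\mathbf Z}_q\preceq5\overline{\mathbf Z}_q\preceq6\overline{\mathbf Z}_q$. ∎

## 7. Conclusion

The noise profile quantifies how a regularizer protects an accelerated method against gradient noise. The minimax sample cost for a given profile is a sum over accuracy scales, and it can be attained without increasing the optimal order of the number of iterations.

The results have three limitations. Algorithm 1 needs a known bound on the noise and several exact proximal mappings per iteration. Theorem 3 concerns the worst regularizer with a given profile, while for a fixed regularizer we prove only the lower bound in Proposition 1(ii). Finally, the analysis uses curvature of $f$ only when that curvature is known and moved into $h$.

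## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 1

Since $\mathcal G(\tau)<\infty$, the convex function $h^*$ is finite almost everywhere, and hence everywhere. Thus all minimizers in the statement exist.

For (i), optimality of $\widehat{\mathbf x}$ gives

$$P(\widehat{\mathbf x})-P(\mathbf x^\star)\le\langle\tau\boldsymbol\xi,\widehat{\mathbf x}-\mathbf x^\star\rangle\le\tfrac12H(\widehat{\mathbf x})+\tfrac12\Omega(2\tau\boldsymbol\xi).$$

Use $H\le P-P(\mathbf x^\star)$, rearrange, and take expectations.

For (ii), the error of an output $\widehat{\mathbf x}$ is $\langle\mathbf g,\widehat{\mathbf x}\rangle+h(\widehat{\mathbf x})+h^*(-\mathbf g)$. Let $\overline{\mathbf g}$ be the posterior mean of $\mathbf g$, which has law $\mathcal N(\nabla f(\mathbf x^\star),\tau^2\mathbf I/2)$. Given the responses and the algorithm's randomness, the first two terms have mean at least $-h^*(-\overline{\mathbf g})$. By (2), the average error is at least $\mathcal G(\tau)-\mathcal G(\tau/\sqrt2)$. Convexity gives $\mathcal G(\tau/\sqrt2)\le\mathcal G(\tau)/\sqrt2$. ∎

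### A.2 Proof of Lemma 2

For $k\ge2$, we have $a_k^2/A_{k-1}^2=(A_{k-1}^{-1}+\mu)/(8L)\le5/8$. Hence $a_k\le A_{k-1}$ and $A_n\le2R^2/\epsilon=8\kappa A_1$. Next,

$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{(1+\sqrt2)\sqrt{A_{k-1}}}\ge\frac1{7\sqrt L}.$$

Thus $A_k\ge k^2/(49L)$, which gives $n\le7\sqrt\kappa+1$. If $\mu>0$, then $A_k$ reaches $1/\mu$ within $7\sqrt{L/\mu}+1$ iterations. It also grows by a factor of at least $1+\sqrt{\mu/(8L)}$ in each iteration, which gives the last claim. ∎

### A.3 Proof of Corollary 2

For every $\mathbf p\in\partial P(\mathbf x^\star)$, strong convexity gives $H(\mathbf v)\ge\langle\mathbf p,\mathbf v-\mathbf x^\star\rangle+\frac\mu2\|\mathbf v-\mathbf x^\star\|^2$. Hence $\Omega(\mathbf w)\le\|\mathbf w-\mathbf p\|^2/(2\mu)$, which proves the first claim.

For the elastic net, $\partial P(\mathbf x^\star)$ is a product of intervals containing zero. All but $d_\gamma$ of them contain $[-\gamma,\gamma]$. Since $\mathbb E(|\xi_1|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$,

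$$\mathcal G(\tau)\le\frac{\tau^2}{2\mu}\big(d_\gamma+d\,e^{-\gamma^2/(2\tau^2)}\big).$$

Insert $\tau_j=C(1+j)\sigma/\sqrt N$. For $j\le2\log_2d$, the assumption on $N$ gives $d\,e^{-\gamma^2/(2\tau_j^2)}\le1$. For larger $j$, we have $2^{-j}(1+j)^2d\le2^{-j/2}(1+j)^2=O(1)$. ∎

### A.4 Proof of Corollary 3

By (9), the number of calls is at most $n+32\sigma^2(J+1)/\rho^2\le N$.

Set $\lambda=3\rho t$. Since $\nabla f(\mathbf u)=-\mu\mathbf u$, convexity of $f$ and the affine case of (5) bound the left-hand side of (6) from below by

$$\sum_ka_k\mathbb E\Big[\lambda\big(r(\mathbf X_k)-r(\mathbf u)\big)+\frac\mu2\|\mathbf X_k-\mathbf u\|^2\Big].$$

Using the point of $\lambda\partial r(\mathbf u)$ nearest to $\boldsymbol\zeta_k$, we also have

$$\langle\boldsymbol\zeta_k,\mathbf X_k-\mathbf u\rangle-\lambda\big(r(\mathbf X_k)-r(\mathbf u)\big)\le\frac1\mu\operatorname{dist}^2\big(\boldsymbol\zeta_k,\lambda\partial r(\mathbf u)\big)+\frac\mu4\|\mathbf X_k-\mathbf u\|^2.$$

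The squared distance to a convex set is convex, and $\boldsymbol\zeta_k\preceq3\rho\boldsymbol\xi$. Therefore (5) and (6) give

$$\frac\mu4\mathbb E\|\mathbf y_n-\mathbf u\|^2\le\frac\epsilon2+\frac{9\rho^2}\mu\,\mathbb E\operatorname{dist}^2\big(\boldsymbol\xi,t\,\partial r(\mathbf u)\big).$$

Substituting the value of $\rho$ proves the corollary. ∎

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

A. Agarwal, S. Negahban, and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421, 2012.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

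M. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. In *ICML*, 2018.

B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. In *NeurIPS*, 2022.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 2021.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 23, 2013.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

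A. Juditsky, A. Kulunchakov, and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Information and Inference*, 12, 2023.

A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4, 2014.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady AN SSSR*, 269, 1983.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 2016.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NeurIPS*, 2012.

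K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2010.

H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

Q. Zhou and S. J. Pan. On acceleration for convex composite minimization with noise-corrupted gradients and approximate proximal mapping. *Journal of Machine Learning Research*, 23, 2022.

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
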